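# AN IMPLICIT-FUNCTION THEOREM FOR NONMONOTONE GENERALIZED EQUATIONS WITH AN ANGLE BOUND

Claude

*Autonomous unpublished manuscript*

We extend the implicit-function theorem of Alt and Kolumbán to closed, uniformly injective set-valued maps whose increments satisfy an angle bound $\theta\in(\pi/2,\pi)$. Maximality is replaced by a pointwise approximate range condition. In Hilbert spaces this condition holds for the sum of a maximal monotone map and a function that is Hölder continuous with exponent $a>(1-\sin\theta)/(1+\sin\theta)$. An example shows that the conclusion can fail if $\sin\theta\le(1-a)/26$. With a stronger restriction on the exponent, the theorem holds in every Banach space.

## 1. INTRODUCTION

Since the work of Robinson [15], implicit-function theorems have been a basic tool in the stability analysis of generalized equations

$$0\in T(w,x). \tag{1.1}$$

Alt and Kolumbán [1, Theorem 3.3] obtained such a theorem in Hilbert spaces without any linearization. They assume that the maps $T(w,\cdot)$ are maximal monotone and uniformly coercive, and that $\operatorname{dist}(0,T(w,x_0))\to0$ as $w\to w_0$. Then (1.1) has a unique solution $x(w)$ for $w$ near $w_0$, and $x(w)\to x_0$.

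Domokos proved results of this kind for variational inequalities in reflexive spaces [7] and for accretive maps [8]. Morales [13] and García-Falset and Morales [9] showed that, for the solvability of $m$-accretive inclusions, coercivity can be weakened to uniform injectivity. All these results need monotonicity or accretivity. In a Hilbert space this means that the increments $\Delta x$ and $\Delta y$ between two points of the graph enclose an angle of at most $\pi/2$.

Larger angles have been treated under additional assumptions. Kovalev and Onninen [11] allow any bound below $\pi$ for the derivatives of Sobolev maps in $\mathbb R^n$, where degree theory is available. In infinite dimensions, angle bounds can be described by scaled relative graphs [16], and the homotopy theorem of Chaffey, Kharitenko, Forni and Sepulchre [4] gives solvability for Lipschitz maps. Hypomonotone and comonotone maps [2] reduce to monotone ones by a linear change of the graph. Brito, Lara and Yuan [3] require monotonicity at one point only, together with compactness, weak-to-norm semicontinuity or a condition of type (M).

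Our aim is a theorem for obtuse angles that uses none of these assumptions. Its most concrete case is the following. In a Hilbert space let

$$T(w,\cdot)=f(w,\cdot)+M(w,\cdot),$$

where $M(w,\cdot)$ is maximal monotone and $f(w,\cdot)$ is Hölder continuous with exponent $a$. Suppose that near $(x_0,0)$ the maps $T(w,\cdot)$ are uniformly injective and their increments enclose angles of at most $\theta\in(\pi/2,\pi)$. If

$$a>\frac{1-\sin\theta}{1+\sin\theta},\qquad\text{that is,}\qquad \sin\theta>\frac{1-a}{1+a}, \tag{1.2}$$

then a solution $x_0$ for $w=w_0$ extends to an implicit function continuous at $w_0$ exactly when the distance from $(x_0,0)$ to the graph of $T(w,\cdot)$ tends to zero. The case $f=0$ contains the theorem of Alt and Kolumbán.

The required exponent tends to $0$ as $\theta\downarrow\pi/2$ and to $1$ as $\theta\uparrow\pi$. Thus (1.2) links Minty's theorem on continuous monotone maps [12] with the continuation method for Lipschitz maps. For every $a\in(0,1)$ we give a counterexample with $\sin\theta=(1-a)/26$, so the bound on $\sin\theta$ is optimal up to an absolute factor. We do not determine the exact threshold. Maps from a Banach space into its dual, as in [7], are not considered.

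In what follows $W$ is a topological space, $X$ a real Banach space and $H$ a real Hilbert space. Section 2 contains the main estimate, which limits how fast a hole in the range of $1+\lambda T$ can shrink as $\lambda\downarrow0$. The implicit-function theorem is proved in Section 3. Sections 4 and 5 apply it to variational inequalities and to single-valued functions. The counterexample is constructed in Section 6.

## 2. DEFINITIONS AND AUXILIARY RESULTS

The closed ball with center $x$ and radius $r$ is written $B(x,r)$. For $G\subset X\times X$, $g=(x,y)$ and $\lambda>0$ put

$$\pi_\lambda g=x+\lambda y,\qquad |g|_\lambda=\|x\|+\lambda\|y\|,\qquad Z_\lambda=\pi_\lambda(G).$$

If $G$ is the graph of $T$, then $Z_\lambda$ is the range of $1+\lambda T$. The difference of two points of $G$ is denoted by $\Delta g=(\Delta x,\Delta y)$.

**Definition 2.1.** Let $0<c\le1$. The set $G$ is *$c$-sectorial* if, for any two of its points and all $\lambda>0$,

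$$\|\Delta x+\lambda\Delta y\|\ge c\max\{\|\Delta x\|,\lambda\|\Delta y\|\}. \tag{2.1}$$

In this case $\frac c2|\Delta g|_\lambda\le\|\pi_\lambda\Delta g\|\le|\Delta g|_\lambda$, so each $Z_\lambda$ is closed if $G$ is closed.

In a Hilbert space, minimization over $\lambda$ shows that each of the two inequalities contained in (2.1) is equivalent to

$$\langle\Delta x,\Delta y\rangle\ge-\sqrt{1-c^2}\,\|\Delta x\|\,\|\Delta y\|. \tag{2.2}$$

This is the angle bound $\theta\in[\pi/2,\pi)$ with $\sin\theta=c$. Monotonicity is the case $c=1$.

A map $M:X\rightsquigarrow X$ is *accretive* if $\|\Delta x+\lambda\Delta y\|\ge\|\Delta x\|$ on its graph for all $\lambda>0$. Its graph is then $\frac12$-sectorial. It is *$m$-accretive* if, in addition, all maps $1+\lambda M$ are onto. In that case the graph is closed and the resolvents $(1+\lambda M)^{-1}$ are nonexpansive maps defined on $X$. By Minty's theorem [12], the $m$-accretive maps in a Hilbert space are the maximal monotone ones.

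**Definition 2.2.** A number $p>1$ is *admissible* for $c$ if $p>2/c$, or if $X$ is a Hilbert space and $p\ge(1+c)/(2c)$.

**Definition 2.3.** The set $G$ is *$p$-dense* at $g\in G$ if, for every $R>0$,

$$\liminf_{\lambda\downarrow0}\ \lambda^{-p}\sup\{\operatorname{dist}(z,Z_\lambda)\mid z\in B(\pi_\lambda g,R\lambda^p)\}=0.$$

Only approximate solutions of $z\in(1+\lambda T)(x)$ are required here. The definition is a higher-order relative of Kobayashi's tangency condition for accretive maps [10].

We use the following case of the extension theorem of Debrunner and Flor [6].

**Theorem 2.4.** Let $\Gamma\subset H\times B(0,R)$ be monotone and $z\in H$. Then there is $v\in B(0,R)$ with $\langle v-b,z-u\rangle\ge0$ for all $(u,b)\in\Gamma$.

The next lemma carries a hole in $Z_\lambda$ to smaller values of $\lambda$.

**Lemma 2.5.** Let $G$ be $c$-sectorial, $p$ admissible for $c$, and $N=2^{12p}$. Let $g_*\in G$, $\lambda>0$, $z\in X$ and $d=\operatorname{dist}(z,Z_\lambda)>0$. If $\lambda/2\le\mu\le\lambda$ and $0<d'<(\mu/\lambda)^pd$, then there is $z'\in X$ with

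$$\operatorname{dist}(z',Z_\mu)=d',\qquad \|z'-\pi_\mu g_*\|\le N\|z-\pi_\lambda g_*\|.$$

*Proof.* After translating $G$ and $z$ we may assume $g_*=0$. Then $d\le\|z\|$. We first show that for $0<h\le1/(10p)$ and $\nu=(1-h)\lambda$ there is $z_1$ with

$$\operatorname{dist}(z_1,Z_\nu)\ge(1-ph)d,\qquad\|z_1\|\le(1+12ph)\|z\|. \tag{2.3}$$

*Case 1: $X$ is a Hilbert space and $(2p-1)c\ge1$.* Then

$$4p(p-1)=(2p-1)^2-1\ge(2p-1)^2(1-c^2).$$

Put $b(g)=p\,\pi_\lambda g-\lambda y$. By (2.2), any two points of $G$ satisfy

$$\begin{aligned}\langle\Delta b,\pi_\lambda\Delta g\rangle&=p\|\Delta x\|^2+(2p-1)\lambda\langle\Delta x,\Delta y\rangle+(p-1)\lambda^2\|\Delta y\|^2\\&\ge\Big(2\sqrt{p(p-1)}-(2p-1)\sqrt{1-c^2}\Big)\lambda\|\Delta x\|\,\|\Delta y\|\ge0.\end{aligned}$$

So the pairs $(\pi_\lambda g,b(g))$ form a monotone set. Since $0\in G$ and $1/c\le2p$, we have $\lambda\|y\|\le2p\|\pi_\lambda g\|$ and $\|b(g)\|\le3p\|\pi_\lambda g\|$ on $G$.

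Let $G'=\{g\in G\mid\|\pi_\lambda g\|\le4\|z\|\}$. Theorem 2.4 gives $v$ with $\|v\|\le12p\|z\|$ and

$$\langle v-b(g),z-\pi_\lambda g\rangle\ge0\quad\text{for all } g\in G'.$$

The point $z_1=(1-ph)z+hv$ satisfies the second inequality in (2.3). Because $\pi_\nu g=(1-ph)\pi_\lambda g+hb(g)$, for $g\in G'$ we get

$$\langle z_1-\pi_\nu g,z-\pi_\lambda g\rangle\ge(1-ph)\|z-\pi_\lambda g\|^2,$$

and hence $\|z_1-\pi_\nu g\|\ge(1-ph)d$. For $g\in G\setminus G'$ we use $\|\pi_\nu g\|\ge(1-2ph)\|\pi_\lambda g\|$ to obtain

$$\|z_1-\pi_\nu g\|\ge\big(4(1-2ph)-(1+12ph)\big)\|z\|\ge\|z\|\ge d.$$

*Case 2: $pc>2$.* Choose $g_1=(x_1,y_1)\in G$ with $\|z-\pi_\lambda g_1\|\le(pc-1)d$, and put $z_1=z-h\lambda y_1$. For every $g=(x,y)\in G$,

$$\lambda\|y-y_1\|\le c^{-1}\|\pi_\lambda(g-g_1)\|\le p\|z-\pi_\lambda g\|.$$

Therefore $\|z_1-\pi_\nu g\|\ge(1-ph)\|z-\pi_\lambda g\|$. The choice $g=0$ in the last display gives $\|z_1\|\le(1+ph)\|z\|$. Thus (2.3) holds in both cases.

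If $\mu<\lambda$, apply (2.3) $n$ times with $h=1-(\mu/\lambda)^{1/n}$ and $n$ large. We have $nh\le\log2$, and $nh\to\log(\lambda/\mu)$ as $n\to\infty$. Hence $(1+12ph)^n\le N$ and $(1-ph)^n\to(\mu/\lambda)^p$. For large $n$ this yields $z''$ with $\|z''\|\le N\|z\|$ and $\operatorname{dist}(z'',Z_\mu)>d'$. If $\mu=\lambda$, take $z''=z$. Since $0\in Z_\mu$, the segment $[0,z'']$ contains a point $z'$ at distance $d'$ from $Z_\mu$. □

Repeating this construction, we can follow a hole until it converges to a point of $G$.

**Lemma 2.6.** Let $G$ be closed and $c$-sectorial, and let $p$ be admissible for $c$. There is a constant $K=K(c,p)$ with the following property. If $g_*\in G$, $\lambda_0>0$ and $z_0\notin Z_{\lambda_0}$, then $G$ fails to be $p$-dense at some $\bar g\in G$ with

$$|\bar g-g_*|_{\lambda_0}\le K\|z_0-\pi_{\lambda_0}g_*\|.$$

*Proof.* As $Z_{\lambda_0}$ is closed, $d=\operatorname{dist}(z_0,Z_{\lambda_0})$ is positive. Put

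$$\lambda_k=2^{-k}\lambda_0,\qquad d_k=\tfrac12(1+2^{-k})2^{-kp}d.$$

Then $d_0=d$ and $d_{k+1}<2^{-p}d_k$. Given $z_k$ with $\operatorname{dist}(z_k,Z_{\lambda_k})=d_k$, choose $g_k\in G$ with $\|z_k-\pi_{\lambda_k}g_k\|\le2d_k$. Lemma 2.5 provides $z_{k+1}$ with

$$\operatorname{dist}(z_{k+1},Z_{\lambda_{k+1}})=d_{k+1},\qquad\|z_{k+1}-\pi_{\lambda_{k+1}}g_k\|\le2Nd_k.$$

The resulting sequence satisfies $\|\pi_{\lambda_{j+1}}(g_{j+1}-g_j)\|\le4Nd_j$. For $j\ge k$ it follows that

$$|g_{j+1}-g_j|_{\lambda_k}\le2^{j+1-k}|g_{j+1}-g_j|_{\lambda_{j+1}}\le\frac{16N}{c}\,2^{-(j-k)(p-1)}d_k.$$

Since $p>1$, the points $g_k$ converge to some $\bar g\in G$, and

$$|\bar g-g_k|_{\lambda_k}\le K_1d_k,\qquad K_1=\frac{16N}{c(1-2^{1-p})}.$$

With $e=\|z_0-\pi_{\lambda_0}g_*\|\ge d$ we have $\|\pi_{\lambda_0}(g_0-g_*)\|\le3e$. So the asserted estimate holds with $K=K_1+6/c$.

Now let $0<\lambda\le\lambda_0$ and $\delta=d(\lambda/\lambda_0)^p$. Choose $k$ with $\lambda_{k+1}\le\lambda\le\lambda_k$. Then $(\lambda/\lambda_k)^pd_k\ge\delta/2$ and $d_k\le2^p\delta$. Lemma 2.5, applied to $z_k$ and $g_k$, gives $z$ with

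$$\operatorname{dist}(z,Z_\lambda)=\delta/4,\qquad\|z-\pi_\lambda\bar g\|\le(2N+K_1)d_k\le2^p(2N+K_1)\delta.$$

Since $\delta$ is a fixed positive multiple of $\lambda^p$, the set $G$ is not $p$-dense at $\bar g$. □

An immediate consequence is a counterpart of Minty's theorem for sectorial sets.

**Corollary 2.7.** Let $G$ be nonempty, closed and $c$-sectorial, and let $p$ be admissible for $c$. Then $Z_\lambda=X$ for all $\lambda>0$ if and only if $G$ is $p$-dense at each of its points.

## 3. AN IMPLICIT-FUNCTION THEOREM FOR SECTORIAL MAPS

We now come to the main result. Let $T:W\times X\rightsquigarrow X$, $w_0\in W$, $x_0\in X$ and $\rho>0$. Put

$$Q=B(x_0,\rho)\times B(0,\rho),\qquad G_w=Q\cap\operatorname{Graph}T(w,\cdot).$$

**Definition 3.1.** The map $T$ is *weakly consistent* at $(w_0,x_0)$ if

$$\beta(w):=\inf\{\|x-x_0\|+\|y\|\mid y\in T(w,x)\}\to0\quad\text{as } w\to w_0.$$

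Unlike the consistency condition of [1], this does not require $x_0$ to lie in the domain of $T(w,\cdot)$.

**Definition 3.2.** The sets $G_w$ are *uniformly injective* on $W_0\subset W$ if there is a nondecreasing function $\alpha:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that

$$\|\Delta y\|\ge\alpha(\|\Delta x\|)$$

for all $w\in W_0$ and any two points of $G_w$.

**Theorem 3.3.** Let $W_0$ be a neighborhood of $w_0$, and assume:

(H1) $0\in T(w_0,x_0)$.

(H2) The sets $G_w$ are uniformly injective on $W_0$ with a function $\alpha$.

(H3) For each $w\in W_0$ there are $c\in(0,1]$ and $p$ admissible for $c$ such that $G_w$ is closed, $c$-sectorial, and $p$-dense at every point of $G_w\cap\operatorname{int}Q$.

Put $\sigma=\frac12\min\{\alpha(\rho/2),\rho/2\}$. Then the following statements are equivalent.

(a) $T$ is weakly consistent at $(w_0,x_0)$.

(b) There is a neighborhood $W_1\subset W_0$ of $w_0$ such that, for all $w\in W_1$ and $v\in B(0,\sigma)$, the inclusion $v\in T(w,x)$ has exactly one solution $x(w,v)$ in $B(x_0,\rho)$. Moreover, $x(w_0,0)=x_0$, and $x(\cdot,\cdot)$ is continuous at $(w_0,0)$.

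If they hold, then

$$\alpha(\|x(w,v)-x'\|)\le\|v-y'\|\quad\text{for all }(x',y')\in G_w. \tag{3.1}$$

*Proof.* Statement (b) implies (a), because $\beta(w)\le\|x(w,0)-x_0\|$.

Assume (a), and choose $W_1\subset W_0$ on which $\beta<\sigma$. Fix $w\in W_1$ and $v\in B(0,\sigma)$, and write $Z_\lambda=\pi_\lambda(G_w)$. There is $\tilde g=(\tilde x,\tilde y)\in G_w$ with $\|\tilde x-x_0\|+\|\tilde y\|<\sigma\le\rho/4$. Choose $s$ with $\|v-\tilde y\|<s<2\sigma$, and let $\lambda$ be so large that $s+2\rho/\lambda<2\sigma$. We claim that $Z_\lambda$ contains the open ball $V$ with center $\pi_\lambda\tilde g$ and radius $\lambda s$.

Let $g=(x,y)\in G_w$ with $\pi_\lambda g\in V$. Since $\|x-\tilde x\|\le2\rho$,

$$\|y-\tilde y\|<s+2\rho/\lambda<2\sigma.$$

By (H2) this forces $\|x-\tilde x\|<\rho/2$, and so $g\in\operatorname{int}Q$. If points outside $Z_\lambda$ accumulated at $\pi_\lambda g$, Lemma 2.6 would produce points of $G_w$ arbitrarily close to $g$ at which $G_w$ is not $p$-dense. This contradicts (H3). Hence $Z_\lambda\cap V$ is open. It is also nonempty and closed in $V$, and the claim follows by connectedness.

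In particular, $\tilde x+\lambda v\in Z_\lambda$ for all large $\lambda$. Thus there are $(x_\lambda,y_\lambda)\in G_w$ with

$$\|y_\lambda-v\|=\|x_\lambda-\tilde x\|/\lambda\le2\rho/\lambda.$$

By (H2), $x_\lambda$ satisfies the Cauchy condition as $\lambda\to\infty$. As $G_w$ is closed, the limit $x(w,v)$ solves $v\in T(w,x)$. Uniqueness and (3.1) follow from (H2), and then (H1) gives $x(w_0,0)=x_0$.

Finally, let $0<\varepsilon\le\rho$. For $w$ near $w_0$ there is $(x',y')\in G_w$ with $\|x'-x_0\|<\varepsilon$ and $\|y'\|<\alpha(\varepsilon)/2$. If also $\|v\|<\alpha(\varepsilon)/2$, then (3.1) yields $\|x(w,v)-x'\|<\varepsilon$, so that $\|x(w,v)-x_0\|<2\varepsilon$. □

**Remark.** Theorem 3.3 contains [1, Theorem 3.3]. Uniform coercivity, $\langle\Delta y,\Delta x\rangle\ge\alpha(\|\Delta x\|)\|\Delta x\|$, implies (H2) for every $\rho$. Maximal monotone maps satisfy (H3) with $c=1$ and $p=2$, by the case $f=0$ of Lemma 4.2 below. In the same way, uniformly injective $m$-accretive maps in a Banach space are covered with $c=1/2$ and $p=5$. No uniformity in $w$ is required of $c$ or $p$.

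## 4. APPLICATION TO VARIATIONAL INEQUALITIES

We first verify $p$-density for a sum $f+M$, and then take $M$ to be a normal cone operator.

**Definition 4.1.** Let $U\subset X$, $f:U\to X$ and $0<a<1$. Put

$$\omega(\bar x,r)=\sup\{\|f(x)-f(\bar x)\|\mid x\in U\cap B(\bar x,r)\}.$$

The function $f$ is *$a$-flat* if $\liminf_{r\downarrow0}r^{-a}\omega(\bar x,r)=0$ for every $\bar x\in U$.

An $a$-flat function is continuous. A Hölder estimate at each point with an exponent larger than $a$ implies $a$-flatness, and its constant may depend on the point.

**Lemma 4.2.** Let $M$ be $m$-accretive, $f:U\to X$ be $a$-flat, and $p=1/(1-a)$. Let $Q'\subset U\times X$ be closed in $X\times X$. Then $G=Q'\cap\operatorname{Graph}(f+M)$ is closed, and it is $p$-dense at every point of $G\cap\operatorname{int}Q'$.

*Proof.* The set $G$ is closed because $f$ is continuous and $M$ has a closed graph. Let $(\bar x,\bar y)\in G\cap\operatorname{int}Q'$, $R>0$, $r=R\lambda^p$ and $z\in B(\bar x+\lambda\bar y,r)$. With $S_\lambda=(1+\lambda M)^{-1}$ put

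$$x=S_\lambda(z-\lambda f(\bar x)).$$

Since $\bar x=S_\lambda(\bar x+\lambda\bar y-\lambda f(\bar x))$, we have $\|x-\bar x\|\le r$. For small $\lambda$ it follows that $x\in U$ and

$$y:=\frac{z-x}{\lambda}+f(x)-f(\bar x)\in(f+M)(x),\qquad\|y-\bar y\|\le\frac{2r}{\lambda}+\omega(\bar x,r).$$

The last bound tends to $0$ with $\lambda$. So $(x,y)\in G$ for small $\lambda$, uniformly in $z$. As $p-1=pa$,

$$\lambda^{-p}\operatorname{dist}(z,Z_\lambda)\le\lambda^{-p}\|z-x-\lambda y\|\le\lambda^{1-p}\omega(\bar x,r)=R^ar^{-a}\omega(\bar x,r).$$

The lower limit of the right-hand side is $0$. □

For $0<a<1$, the number $p=1/(1-a)$ is admissible for $c$ exactly when

$$a>1-\frac c2,\qquad\text{or}\qquad X\text{ is a Hilbert space and } a\ge\frac{1-c}{1+c}. \tag{4.1}$$

Lemma 4.2 and Theorem 3.3 therefore give the following result, which includes the statement made in the Introduction.

**Theorem 4.3.** Let $T(w,\cdot)=f(w,\cdot)+M(w,\cdot)$ with $f:W\times B(x_0,\rho)\to X$, and assume (H1) and (H2). Suppose that for each $w\in W_0$ there are $c\in(0,1]$ and $a\in(0,1)$ satisfying (4.1) such that

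(i) $M(w,\cdot)$ is $m$-accretive;

(ii) $G_w$ is $c$-sectorial;

(iii) $f(w,\cdot)$ is $a$-flat.

Then statements (a) and (b) of Theorem 3.3 are equivalent, and they imply (3.1).

For variational inequalities over product sets, (H2) and (ii) follow from a condition on $f$ alone. Let $H$ be the orthogonal sum of Hilbert spaces $H_i$, $i\in I$. For $J\subset I$ let $P_J$ be the orthogonal projection onto the sum of the $H_i$ with $i\in J$. Let $C_i(w)\subset H_i$ be closed and convex, and suppose that

$$C(w)=\{x\in H\mid x_i\in C_i(w)\text{ for all } i\}$$

is nonempty. Denote the metric projection onto $C(w)$ by $\Pi_w$. We consider the problem

$$x\in C(w),\qquad\langle f(w,x),u-x\rangle\ge0\quad\text{for all } u\in C(w). \tag{4.2}$$

**Corollary 4.4.** Let $f:W\times B(x_0,\rho)\to H$, let $W_0$ be a neighborhood of $w_0$, let $0<c<1$, and let $\alpha$ be as in Definition 3.2. Assume:

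(V1) $x_0$ solves (4.2) for $w=w_0$.

(V2) $f$ is continuous at $(w_0,x_0)$, and $\Pi_wz_0\to x_0$ as $w\to w_0$, where $z_0=x_0-f(w_0,x_0)$.

(V3) For $w\in W_0$ and distinct $x,x'\in C(w)\cap B(x_0,\rho)$ there is $J\subset I$ with

$$\|P_J(x-x')\|\ge c\|x-x'\|,\qquad\langle f(w,x)-f(w,x'),P_J(x-x')\rangle\ge\alpha(\|x-x'\|)\|x-x'\|.$$

(V4) For $w\in W_0$ the function $f(w,\cdot)$ is $\frac{1-c}{1+c}$-flat.

Then, for $w$ near $w_0$, problem (4.2) has exactly one solution $x(w)$ in $B(x_0,\rho)$, and $x(w)\to x_0$ as $w\to w_0$.

*Proof.* Let $M(w,\cdot)$ be the normal cone operator of $C(w)$, which is maximal monotone. Take $x,x'$ and $J$ as in (V3), and put $\Delta x=x-x'$. The points $x-P_J\Delta x$ and $x'+P_J\Delta x$ belong to $C(w)$. Hence $\langle n-n',P_J\Delta x\rangle\ge0$ for $n\in M(w,x)$ and $n'\in M(w,x')$. The corresponding increments of $G_w$ thus satisfy

$$\langle\Delta y,P_J\Delta x\rangle\ge\alpha(\|\Delta x\|)\|\Delta x\|.$$

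This gives (H2). It also gives $\|\Delta x+\lambda\Delta y\|\ge\|P_J\Delta x\|\ge c\|\Delta x\|$ for all $\lambda>0$, so $G_w$ is $c$-sectorial by the observation preceding (2.2).

For $w$ near $w_0$ and $x_w=\Pi_wz_0$ we have $f(w,x_w)+z_0-x_w\in T(w,x_w)$. By (V2) this vector tends to $0$ and $x_w\to x_0$. So $T$ is weakly consistent, and Theorem 4.3 applies. □

The choice $J=I$ in (V3) is the coercivity assumption of [1, Theorem 4.2]. Here coercivity is needed only on a part of each increment, as for uniform $P$-functions [14], at the price of (V4). The use of projections to describe the dependence of $C(w)$ on $w$ follows Dafermos [5].

## 5. APPLICATION TO SINGLE-VALUED FUNCTIONS

With $M=0$, Theorem 4.3 is a local result for equations $f(w,x)=0$. It has the following global version.

**Theorem 5.1.** Let $f:X\to X$ be $a$-flat and have a $c$-sectorial graph, where $a$ and $c$ satisfy (4.1). Then, for each $\lambda>0$, the map $1+\lambda f$ is a homeomorphism of $X$ onto $X$ whose inverse is Lipschitz continuous with modulus $1/c$. If, in addition, $\|f(x)-f(x')\|\ge\alpha(\|x-x'\|)$ for all $x,x'$, with $\alpha$ as in Definition 3.2, then $f$ is a homeomorphism of $X$ onto $X$.

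*Proof.* The first assertion follows from Lemma 4.2 with $M=0$ and $Q'=X\times X$, Corollary 2.7 and (2.1). Under the additional assumption, $f$ has a closed range and a uniformly continuous inverse. Theorem 4.3, applied to $f-f(x_0)$ for arbitrary $x_0$, shows that the range is also open. □

We say that $f:H\to H$ has *angle at most* $\theta$ if $\langle\Delta f,\Delta x\rangle\ge\cos\theta\,\|\Delta f\|\,\|\Delta x\|$ for all increments. Such bounds add under composition (compare [16]), so obtuse angles arise even when all factors are monotone.

**Corollary 5.2.** For $i=1,\dots,n$ let $f_i:H\to H$ have angle at most $\theta_i\ge0$ and be locally Hölder continuous with exponent $a_i\in(0,1]$. Suppose that $\theta=\theta_1+\dots+\theta_n\in(\pi/2,\pi)$ and

$$a_1\cdots a_n>\frac{1-\sin\theta}{1+\sin\theta}.$$

Then $x+(f_n\circ\dots\circ f_1)(x)=z$ has a unique solution for every $z\in H$. The solution is Lipschitz continuous in $z$ with modulus $1/\sin\theta$.

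*Proof.* If an increment of the composition is nonzero, so are all intermediate increments. By the triangle inequality on the unit sphere, the composition has angle at most $\theta$. It is locally Hölder continuous with exponent $a_1\cdots a_n$, and Theorem 5.1 applies. □

**Remark.** Regard a complex Hilbert space as a real one. The map $x\mapsto\|x\|^{-1/4}x$ is Hölder continuous with exponent $3/4$. Away from $0$ its derivative is positive and self-adjoint with condition number $4/3$. Kantorovich's inequality and integration along segments show that the map has angle at most $\arcsin(1/7)$. So Corollary 5.2 covers $f(x)=e^{2\pi i/3}\|x\|^{-1/4}x$. This function is not locally Lipschitz. Since $\langle f(x),x\rangle=-\frac12\|x\|^{7/4}$, neither $f+t$ nor $f^{-1}+t$ is monotone for any real $t$.

## 6. A COUNTEREXAMPLE

We show that a relation between angle and Hölder exponent cannot be avoided. We use Schoenberg's isometric embedding of $(\ell^2,\|\cdot\|^a)$ into a Hilbert space [17], written by means of the usual power series expansion of the Gaussian kernel. Its coordinates are then ordered so that each increment of $f$ has relatively more weight in late coordinates than the increment of $x$.

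**Theorem 6.1.** For every $a\in(0,1)$ there is $f:\ell^2\to\ell^2$ such that

(i) $f(0)=0$, and the first coordinate of $f$ vanishes identically;

(ii) $\|f(x)-f(x')\|=\|x-x'\|^a$ for all $x,x'$;

(iii) the graph of $f$ is $c_a$-sectorial, where $c_a\ge(1-a)/26$ and $\liminf_{a\downarrow0}c_a\ge1/\sqrt2$.

*Proof.* Let $\nu$ run through the finitely supported sequences of nonnegative integers, and use multi-index notation. Let $m(\nu)$ be the largest $j$ with $\nu_j\neq0$, and $m(0)=0$. For $n\ge0$ let $E_n$ be the projection of $\ell^2$ onto the coordinates with index greater than $n$. For $t>0$ define

$$\Phi_\nu(x,t)=e^{-t\|x\|^2}\frac{(2t)^{|\nu|/2}x^\nu}{\sqrt{\nu!}},\qquad d\mu(t)=\frac{a}{2\Gamma(1-a)}\,t^{-1-a}\,dt.$$

Then $\int_0^\infty(1-e^{-tv})\,d\mu(t)=v^a/2$ for $v\ge0$.

Let $r=\|x-x'\|>0$. For a given $n$ put

$$u=\frac{\|E_n(x-x')\|^2}{r^2},\qquad\xi=\frac{\|E_nx\|^2}{r^2},\qquad\eta=\frac{\|E_nx'\|^2}{r^2}.$$

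The exponential series gives

$$\sum_{m(\nu)\le n}\big(\Phi_\nu(x,t)-\Phi_\nu(x',t)\big)^2=e^{-2tr^2\xi}+e^{-2tr^2\eta}-2e^{-tr^2(1-u+\xi+\eta)}.$$

Integrating, we obtain

$$\Sigma_n:=r^{-2a}\sum_{m(\nu)\le n}\|\Phi_\nu(x,\cdot)-\Phi_\nu(x',\cdot)\|_{L^2(\mu)}^2=(1-u+\xi+\eta)^a-2^{a-1}(\xi^a+\eta^a). \tag{6.1}$$

In particular, $\Sigma_n\to1$ as $n\to\infty$.

Choose an orthonormal basis $(b_k)$ of $L^2(\mu)$. The pairs $(k,\nu)$ form a countable set, so there is an injection $\iota$ from this set into $\mathbb N$ with $\iota(k,\nu)>m(\nu)+1$. Define

$$f(x)_{\iota(k,\nu)}=\langle\Phi_\nu(x,\cdot)-\Phi_\nu(0,\cdot),b_k\rangle_{L^2(\mu)},$$

and let all other coordinates of $f(x)$ be zero. Then (i) and (ii) hold, and

$$r^{-2a}\|E_{n+1}(f(x)-f(x'))\|^2\ge1-\Sigma_n. \tag{6.2}$$

Next we estimate $\Sigma_n$ for $u>0$. Put $A=\xi+\eta$. Since $r^{-2}\|E_n(x+x')\|^2=2A-u$, we have $A\ge u/2$. The Cauchy–Schwarz inequality gives $(\xi-\eta)^2\le u(2A-u)$. Thus $\zeta=(\xi-\eta)/A$ satisfies $|\zeta|\le1$ and $A\zeta^2\le2u$. By (6.1),

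$$\Sigma_n=\big[(1-u+A)^a-A^a\big]+A^a\Big[1-\frac{(1+\zeta)^a+(1-\zeta)^a}{2}\Big].$$

The first bracket is nonincreasing in $A$, so it is at most

$$(1-u/2)^a-(u/2)^a\le1-au/2-2^{-a}u^a.$$

The second bracket is a power series in $\zeta^2$ with positive coefficients and no constant term. Its value at $\zeta=1$ is $1-2^{a-1}$, so it is at most $(1-2^{a-1})\zeta^2$. Moreover, $A^a\zeta^2\le(A\zeta^2)^a\le(2u)^a$. Consequently,

$$1-\Sigma_n\ge\varphi(u):=\frac{au}{2}+\kappa u^a,\qquad\kappa=2^{-a}-2^a+2^{2a-1}. \tag{6.3}$$

With $q=2^{1-a}\in(1,2)$ we have

$$\kappa-\frac1{2q^3}=\frac{q^4-(2q-1)^2}{2q^3}\ge0.$$

So $\kappa\ge8^{a-1}/2$, and $\varphi$ is increasing.

Now fix $u_0\in(0,1)$ and consider the unit vectors $e=(x-x')/r$ and $e'=(f(x)-f(x'))/r^a$. There is $n\ge0$ with $\|E_ne\|^2>u_0\ge\|E_{n+1}e\|^2$. By (6.2) and (6.3), $\|E_{n+1}e'\|^2\ge\varphi(u_0)$. The sine of the angle between $e$ and $e'$ is therefore

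$$\|e'-\langle e',e\rangle e\|\ge\|E_{n+1}e'\|-\|E_{n+1}e\|\ge\sqrt{\varphi(u_0)}-\sqrt{u_0}.$$

Let $c_a$ be the supremum of the right-hand side over $u_0$. In view of (2.2), it remains to estimate $c_a$ from below.

Take $u_0=1/169$ and $\varepsilon=1-a$. Since $\log(169/8)>3$,

$$\frac{\varphi(u_0)}{u_0}\ge\frac{1-\varepsilon+\exp(3\varepsilon)}{2}\ge\Big(1+\frac\varepsilon2\Big)^2,$$

whence $c_a\ge\varepsilon/26$. Finally, $\varphi(u_0)\to1/2$ as $a\downarrow0$ for each fixed $u_0$. Letting $u_0\downarrow0$ afterwards completes the proof of (iii). □

Let $e_1$ be the first unit vector of $\ell^2$, and put

$$T(w,x)=f(x)-we_1,\qquad w\in\mathbb R. \tag{6.4}$$

This map satisfies (H1) and (H2) at $(w_0,x_0)=(0,0)$. It is consistent even in the sense of [1], and its graphs are closed and $c_a$-sectorial. Yet (1.1) has no solution for $w\ne0$.

Thus, for data with Hölder exponent $a\in(0,1)$ in Hilbert spaces, the conclusion of Theorem 4.3 holds if $c>(1-a)/(1+a)$ and can fail if $c\le(1-a)/26$. The example also shows that uniform continuity of $f(w,\cdot)$ is insufficient for every angle $\theta>3\pi/4$. We leave open whether it suffices for some $\theta\in(\pi/2,3\pi/4]$.

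The moduli of continuity that allow all angles below $\pi$ can be described exactly.

**Corollary 6.2.** For a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ the following are equivalent.

(i) $\liminf_{r\downarrow0}r^{-a}\psi(r)=0$ for every $a\in(0,1)$.

(ii) Theorem 4.3 remains true, in every Banach space and for every $c\in(0,1]$, when (4.1) and $a$-flatness are replaced by

$$\|f(w,x)-f(w,x')\|\le\psi(\|x-x'\|)\quad\text{for distinct } x,x'\in B(x_0,\rho).$$

*Proof.* Under (i), the functions $f(w,\cdot)$ in (ii) are $a$-flat for every $a\in(0,1)$, so (4.1) can be met for every $c$.

If (i) fails, there are $a\in(0,1)$ and $\varepsilon,\rho>0$ with $\psi(r)\ge\varepsilon r^a$ on $(0,2\rho]$. Multiplying the function of Theorem 6.1 by $\varepsilon$ does not change angles. So (6.4), with $\varepsilon f$ in place of $f$, contradicts (ii). □

For instance, (i) holds if $\psi(r)=r\exp\sqrt{\log(1/r)}$ for small $r$.

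## REFERENCES

[1] W. Alt and I. Kolumbán: An implicit-function theorem for a class of monotone generalized equations. Kybernetika *29* (1993), 210–221.

[2] H. H. Bauschke, W. M. Moursi and X. Wang: Generalized monotone operators and their averaged resolvents. Math. Programming *189* (2021), 55–74.

[3] J. M. M. Brito, F. Lara and J. Yuan: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. Preprint, arXiv:2611.23997, 2026.

[4] T. Chaffey, A. Kharitenko, F. Forni and R. Sepulchre: A homotopy theorem for incremental stability. Preprint, arXiv:2412.01580, 2024.

[5] S. Dafermos: Sensitivity analysis in variational inequalities. Math. Oper. Res. *13* (1988), 421–434.

[6] H. Debrunner and P. Flor: Ein Erweiterungssatz für monotone Mengen. Arch. Math. *15* (1964), 445–447.

[7] A. Domokos: Solution sensitivity of variational inequalities. J. Math. Anal. Appl. *230* (1999), 382–389.

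[8] A. Domokos: Implicit function theorems for m-accretive and locally accretive set-valued mappings. Nonlinear Anal. *41* (2000), 221–241.

[9] J. García-Falset and C. H. Morales: Existence theorems for m-accretive operators in Banach spaces. J. Math. Anal. Appl. *309* (2005), 453–461.

[10] Y. Kobayashi: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan *27* (1975), 640–665.

[11] L. V. Kovalev and J. Onninen: On invertibility of Sobolev mappings. J. Reine Angew. Math. *656* (2011), 1–16.

[12] G. Minty: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. *29* (1962), 341–346.

[13] C. H. Morales: Surjectivity theorems for multi-valued mappings of accretive type. Comment. Math. Univ. Carolin. *26* (1985), 397–413.

[14] J. J. Moré: Coercivity conditions in nonlinear complementarity problems. SIAM Rev. *16* (1974), 1–16.

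[15] S. M. Robinson: Strongly regular generalized equations. Math. Oper. Res. *5* (1980), 43–62.

[16] E. K. Ryu, R. Hannah and W. Yin: Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. Math. Programming *194* (2022), 569–619.

[17] I. J. Schoenberg: Metric spaces and positive definite functions. Trans. Amer. Math. Soc. *44* (1938), 522–536.
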